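# Compactness and strong convergence in superreflexive spaces for accretive operators whose zero set has an interior point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an $m$-accretive operator in a superreflexive Banach space $E$, and suppose that $A^{-1}0$ has an interior point. With no condition on the given norm, we prove that every trajectory of the semigroup generated by $-A$ is relatively compact and converges modulo a finite-dimensional subspace. The implicit scheme with steps bounded away from zero converges strongly to a zero of $A$. So does the semigroup if $E$ is strictly convex. These results follow from a compactness theorem for arbitrary products of nonexpansive self-mappings of $E$ with a common ball of fixed points. That theorem fails for a suitable renorming of every space containing $c_0$. It also fails for mappings defined only on a convex subset of a renormed Hilbert space.

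## 1. Introduction

H. Brezis [2] proved that a contraction semigroup in Hilbert space converges strongly whenever its fixed point set has an interior point (see also [10, 13]). O. Nevanlinna and S. Reich [11, Theorem 4] extended this to Banach spaces which are uniformly convex together with their duals. They noted the corresponding result for the implicit scheme, and showed by an example in $C[0,1]$ that some restriction on the space is needed.

Our aim is to show that, for $m$-accretive operators, much of this phenomenon is independent of the shape of the unit ball. It is enough that the space be superreflexive, that is, that the hypothesis of [11] hold for *some equivalent norm*. Accretivity and nonexpansiveness always refer to the given norm, which is arbitrary.

In Section 2 we describe the class of spaces to be used, which is somewhat larger than the superreflexive class. In Section 3 we construct convex sets that are invariant under all nonexpansive self-mappings of the space fixing a given ball. Section 4 contains the main theorem: every orbit of a sequence of such mappings is relatively compact, and its cluster set is finite-dimensional. In Sections 5 and 6 we apply this to $m$-accretive operators whose zero set has an interior point. The semigroup has relatively compact trajectories, and it converges if the norm is strictly convex. The implicit scheme with steps bounded below converges for every norm. Section 7 contains counterexamples.

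The earlier proofs use the fact that the distance from an orbit to each fixed point decreases. In this way Kirk and Sims [8] obtained convergence of iterates in reflexive locally uniformly convex spaces. For asymptotically regular mappings, weaker conditions on the norm appear in [7, 8]. These results allow any closed domain, but the method cannot work for every norm. In $\mathbb R\oplus_\infty\ell^2$, for instance, each point of the unit ball is equidistant from the points $(3,e_n)$, where $\{e_n\}$ is an orthonormal basis. We use instead the fact that the mappings, like the resolvents of an $m$-accretive operator, are defined on the whole space. Section 7 shows that a convex domain is not enough.

Geometric assumptions have recently been removed from the existence theory for fixed points in reflexive spaces [12]. We make no use of that work. Two questions are left open. We do not decide whether the semigroup must converge when the norm is not strictly convex, nor whether the main theorem holds in every space not containing $c_0$.

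All spaces are real. The given norm is $\|\cdot\|$, its closed unit ball is $B$, and $\rightharpoonup$ denotes weak convergence. For accretive operators we refer to [4].

## 2. The smoothness condition

We shall say that $E$ satisfies the *smoothness condition* if it is reflexive and has an equivalent norm $|\cdot|$ with the following property. For each $\eta>0$ there is $\delta>0$ such that

$$\limsup_k|x+z_k|\le 1+\eta s\quad\text{whenever}\quad |x|\le1,\ \ z_k\rightharpoonup0,\ \ \limsup_k|z_k|\le s\le\delta. \tag{2.1}$$

We normalize so that $|x|\le\|x\|$. This is the sequential form of asymptotic uniform smoothness (cf. [14]). The condition passes to closed subspaces and to isomorphic spaces.

A uniformly smooth norm satisfies (2.1). For $|x|=1$ this follows from uniform Fréchet differentiability, and for $|x|<1$ from convexity. Hence, by [5], every superreflexive space satisfies the smoothness condition. So does every $\ell^p$-sum of finite-dimensional spaces, $1<p<\infty$.

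In the rest of this section and in the next, $E$ is separable and satisfies the smoothness condition. Thus $E^*$ is separable, and bounded closed convex sets are weakly compact.

By a *type* we mean a function

$$\tau(x)=\lim_k\|x+z_k\|,\qquad x\in E,$$

where $z_k\rightharpoonup0$ and the limit exists for every $x$. Types are convex and $1$-Lipschitz, and $\tau(x)\ge\|x\|$. They were introduced by Krivine and Maurey [9]. The extraction of a $c_0$-sequence in the next proof is a familiar device of that theory.

**Proposition 1.** *Let $\Phi$ be a nonempty closed convex subset of $B$. There are $e\in\Phi$ and a type $\tau$ with $\tau(e)\le1$ such that*

$$b\in\Phi,\quad w_j\rightharpoonup0,\quad \limsup_j\tau(b+w_j)\le1\quad\Longrightarrow\quad \|w_j\|\to0. \tag{2.2}$$

*Proof.* We begin with a closure property. Suppose that $\tau_j$ are types with $\sup_j\tau_j(0)<\infty$, that $w_j\rightharpoonup0$, and that $\tau_j(\cdot+w_j)$ converges pointwise. Then the limit is a type.

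To see this, let $\{\xi_i\}$ and $\{f_i\}$ be dense in $E$ and $E^*$. From a sequence defining $\tau_j$ select a term $z'_j$ such that $\|z'_j\|\le\tau_j(0)+1$ and

$$|f_i(z'_j)|<1/j,\qquad \bigl|\,\|\xi_i+w_j+z'_j\|-\tau_j(\xi_i+w_j)\bigr|<1/j\qquad(i\le j).$$

Then $w_j+z_j'$ is weakly null and defines the limit.

Now order pointwise the set of types $\tau$ for which $\{e\in\Phi:\tau(e)\le1\}$ is nonempty. This set contains the norm, and its members satisfy $\tau(0)\le2$. By separability, the supremum of a chain is the limit of an increasing sequence from the chain, so it is a type. It belongs to our set, because the sets $\{e\in\Phi:\tau(e)\le1\}$ are nested and weakly compact. Zorn's lemma therefore provides a maximal element $\tau$.

Suppose that (2.2) fails. Passing to a subsequence, we may assume that $\inf_j\|w_j\|>0$ and that $\tau(\cdot+w_j)$ converges pointwise to a type $\tau'$. We have $\tau'(b)\le1$, and $\tau'\ge\tau$ by weak lower semicontinuity. Hence $\tau'=\tau$, which means that $\tau(x+w_j)\to\tau(x)$ for every $x$. We can therefore choose $j_1<j_2<\cdots$ inductively so that

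$$\Bigl\|\sum_{i\in I}w_{j_i}\Bigr\|\le\tau\Bigl(\sum_{i\in I}w_{j_i}\Bigr)<\tau(0)+1$$

for all finite sets $I$. Thus $\sum_i|f(w_{j_i})|<\infty$ for every $f\in E^*$. In a space not containing $c_0$, such a series converges in norm [1]. This contradicts $\inf_j\|w_j\|>0$. $\square$

## 3. Invariant convex sets

Fix $r>0$ and a family $\mathcal T$ of nonexpansive mappings $T:E\to E$, each of which fixes every point of $\{x:|x|\le r\}$. A set is *invariant* if every $T\in\mathcal T$ maps it into itself. Clearly

$$\operatorname{dist}(Tu,K)\le\operatorname{dist}(u,K)\qquad(u\in E,\ T\in\mathcal T) \tag{3.1}$$

for every nonempty invariant set $K$.

We shall say that a bounded closed convex set $C$ has *margin* $\rho$ if $x+C$ is invariant whenever $|x|\le\rho$. The set $\{0\}$ has margin $r$. Intersections of sets with margin $\rho$ have margin $\rho$. If $C$ has margin $\rho$, then so does $C+tB$ for each $t\ge0$; here we use the fact that the mappings are defined on all of $E$.

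We need one more operation. For $t>0$ and a weakly null sequence $z=\{z_k\}$, put

$$C(t,z)=\{u\in E:\ \operatorname{dist}(u+tz_k,\,C+tB)\to0\}.$$

This set is closed and convex. It is contained in $C+tB$, since the latter set is weakly closed. The point of the next proposition is that the operation costs only $o(t)$ in margin.

**Proposition 2.** *For each $\eta>0$ there is $t_0>0$ with the following property. Suppose that $C$ has margin $\rho$, that $0<t\le t_0$ and $\rho-\eta t\ge r/2$, and that $z_k\rightharpoonup0$ with $\limsup_k\|z_k\|\le2$. Then $C(t,z)$ has margin $\rho-\eta t$.*

*Proof.* Let $\delta$ correspond to $\eta/3$ in (2.1), and let $t_0=\delta r/4$. If $|x|\le\rho-\eta t$, then (2.1), after rescaling, gives

$$\limsup_k|x-tz_k|\le\rho-\eta t+\tfrac23\eta t<\rho.$$

Hence $K_k=x-tz_k+C+tB$ is invariant for all large $k$. A point $u$ belongs to $C(t,z)$ exactly when $\operatorname{dist}(x+u,K_k)\to0$. By (3.1), $x+C(t,z)$ is invariant. $\square$

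Recall that $c\in C$ is a *point of continuity* of $C$ if every sequence in $C$ that converges weakly to $c$ converges strongly. A *face* of a convex set $Q$ is a convex subset $G$ such that a segment in $Q$ lies in $G$ as soon as one of its interior points does.

**Proposition 3.** *Every $y\in E$ is a point of continuity of some bounded closed convex set with margin $r/2$.*

When the norm has the Kadec–Klee property, the ball $\|y\|B$ will do. In general we build the set by a sequence of small steps, using an ordering argument in the spirit of [3].

*Proof.* Put $D=\|y\|+1$ and $\eta=r/(4D)$. Call a triple $(d,C,G)$, with $0\le d\le D$, *admissible* if

(i) $C$ is a nonempty bounded closed convex set with margin $r-\eta(D-d)$;

(ii) $G$ is a nonempty closed face of $C+dB$, and $\operatorname{dist}(y,G)\le\eta(D-d)$;

(iii) every $c\in C$ for which $c+dB$ meets $G$ is a point of continuity of $C$.

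The triple $(D,\{0\},DB)$ is admissible. Define a partial order by writing $(d,C,G)\preceq(d',C',G')$ if

$$d'\le d,\qquad C'\subset C+(d-d')B,\qquad G'\subset G.$$

We first show that every chain $\{(d_i,C_i,G_i)\}$ has an upper bound. Set

$$d=\inf_i d_i,\qquad C=\bigcap_i\bigl(C_i+(d_i-d)B\bigr),\qquad G=\bigcap_iG_i .$$

Both are intersections of nested weakly compact sets. It follows that $C$ is nonempty, that $C+dB=\bigcap_i(C_i+d_iB)$, and that $G$ meets $y+\eta(D-d)B$. This gives (i) and (ii).

To check (iii), let $c\in C$ and $c+dv\in G$ with $v\in B$. Suppose that $c_k\in C$, $c_k\rightharpoonup c$, and $\|c_k-c\|\ge\varepsilon>0$. Choose $i$ with $2(d_i-d)<\varepsilon$, and write $c_k=a_k+(d_i-d)b_k$ with $a_k\in C_i$ and $b_k\in B$. Along a subsequence, $a_k\rightharpoonup a$ and $b_k\rightharpoonup b$. Since $a+(d_i-d)b+dv\in G_i$, the point $a$ is a point of continuity of $C_i$. Thus $a_k\to a$, and along this subsequence $\limsup\|c_k-c\|\le2(d_i-d)<\varepsilon$. This contradiction proves (iii).

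By Zorn's lemma there is a maximal admissible triple $(d,C,G)$. Choose $q\in G$ with $\|q-y\|\le\eta(D-d)$. If $d=0$, then $C$ has margin $3r/4$, the point $q$ is a point of continuity of $C$, and $|q-y|\le r/4$. The set $C+y-q$ then has the required properties. We therefore assume that $d>0$ and derive a contradiction.

Let $K$ be the closed convex cone generated by $G-q$. If $f\in E^*$ is nonpositive on $K$, then $\{g\in G:f(g)=f(q)\}$ is a closed face of $C+dB$ containing $q$. By maximality it equals $G$, so $f$ vanishes on $K$. The separation theorem now shows that $K=-K$.

Write $q=p+dv$ with $p\in C$ and $v\in B$, and set

$$\Phi=\{b\in B:\ p+db\in G\}.$$

Let $e$ and $\tau$ be given by Proposition 1, and let $z=\{z_k\}$ define $\tau$. Note that $\lim\|z_k\|=\tau(0)\le2$. Since $e-v\in K$, we also have $v-e\in K$. Consequently there are $e'\in E$ and $\lambda>0$ such that

$$\|e-e'\|\le\eta,\qquad q+\lambda(v-e')\in G.$$

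Choose $0<t\le t_0$, with $t_0$ as in Proposition 2, so small that $\theta=1-t/d-t/\lambda$ is positive. Define

$$d'=d-t>0,\qquad C'=C(t,z),\qquad G'=G\cap(C'+d'B).$$

We claim that $(d',C',G')$ is admissible. Since $C'\subset C+tB$, this will contradict maximality.

The inequality $\tau(e)\le1$ shows that $C+te\subset C'$. Hence (i) follows from Proposition 2.

Next, $G'$ is a closed face of $C'+d'B$, because $C'+d'B\subset C+dB$. Consider the point

$$q'=q+t(e-e')=\frac td\,(p+de)+\frac t\lambda\bigl(q+\lambda(v-e')\bigr)+\theta q .$$

It is a convex combination of three points of $G$, so $q'\in G$. The same formula gives

$$q'\in\frac td\,p+te+\Bigl(1-\frac td\Bigr)(C+dB)\subset C+te+d'B\subset C'+d'B .$$

Thus $q'\in G'$. Also $\|q'-y\|\le\eta(D-d)+\eta t=\eta(D-d')$, which proves (ii).

It remains to prove (iii). Let $u\in C'$ and $u+d'v'\in G$ with $v'\in B$. Let $u_j\in C'$ converge weakly to $u$, and put $w_j=(u_j-u)/t$. It suffices to show that a subsequence of $\{w_j\}$ tends to zero in norm. Using a dense sequence in $E$, choose $k(j)\ge j$ so large that

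$$\operatorname{dist}(u_j+tz_{k(j)},C+tB)\to0,\qquad \|x+w_j+z_{k(j)}\|-\tau(x+w_j)\to0\quad\text{for all }x\in E. \tag{3.2}$$

We can then write

$$u_j+tz_{k(j)}=a_j+tb_j+o(1),\qquad a_j\in C,\quad b_j\in B, \tag{3.3}$$

where $o(1)$ tends to zero in norm. Pass to a subsequence with $a_j\rightharpoonup a\in C$ and $b_j\rightharpoonup b\in B$. Then $u=a+tb$.

The point $a+tb+d'v'\in G$ is a proper convex combination of $a+db$ and $a+dv'$, both of which lie in $C+dB$. Hence $a+db\in G$. This has two consequences.

First, $a$ is a point of continuity of $C$, so $a_j\to a$ strongly.

Second, the midpoint of $a+db$ and $p+dv$ lies in $G$. It is also the midpoint of $p+db$ and $a+dv$. Therefore $p+db\in G$, that is, $b\in\Phi$.

Subtracting $a$ in (3.3) and dividing by $t$, we obtain

$$b+w_j+z_{k(j)}=b_j+o(1).$$

By (3.2), $\limsup_j\tau(b+w_j)\le1$. Now (2.2) gives $\|w_j\|\to0$, as required. $\square$

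## 4. Products of nonexpansive mappings

We no longer assume that $E$ is separable. Consider a sequence

$$x_{n+1}=T_nx_n+e_n,\qquad n\ge0,\qquad \sum_n\|e_n\|<\infty. \tag{4.1}$$

**Theorem 1.** *Let $E$ be superreflexive or, more generally, satisfy the smoothness condition. Let $T_n:E\to E$ be nonexpansive mappings whose common fixed point set has an interior point. If $\{x_n\}$ satisfies* (4.1), *then it is relatively compact, and its cluster points lie in a finite-dimensional affine subspace. If $E$ is also strictly convex, then $\{x_n\}$ converges strongly.*

*Proof.* After a translation we may assume that each $T_n$ fixes every point of $\{|x|\le r\}$. The point $x_0$ and the errors $e_n$ lie in a separable closed subspace invariant under all the $T_n$, so we may assume that $E$ is separable. The sequence $\{x_n\}$ is bounded.

Let $C$ be a nonempty set with margin $r/2$, and put $L(u)=\operatorname{dist}(u,C)$ and $\varepsilon_n=\sum_{k\ge n}\|e_k\|$. If $|x|\le r/2$, then $L(x_n-x)+\varepsilon_n$ is nonincreasing by (3.1). Hence

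$$\ell(x)=\lim_nL(x_n-x)\quad\text{exists, and}\quad \ell(x)\le L(x_n-x)+\varepsilon_n\ \text{ for all }n. \tag{4.2}$$

The function $\ell$ is convex and Lipschitz on $\{|x|\le r/2\}$, and so it is weakly lower semicontinuous.

Suppose that a subsequence $y_k=x_{n_k}$ converges weakly to $y$. Take $C$ to be the set given by Proposition 3 for this $y$. Choose $0<\lambda<1$ such that $|\lambda(y_k-y)|\le r/2$ for all $k$. Since $L(y)=0$, (4.2) yields

$$\ell\bigl(\lambda(y_k-y)\bigr)\le L\bigl((1-\lambda)y_k+\lambda y\bigr)+\varepsilon_{n_k}\le(1-\lambda)L(y_k)+\varepsilon_{n_k}.$$

Letting $k\to\infty$, we get $\ell(0)\le(1-\lambda)\ell(0)$, so $\ell(0)=0$. Thus there are $c_k\in C$ with $\|y_k-c_k\|\to0$. As $y$ is a point of continuity of $C$, it follows that $y_k\to y$ strongly. Since $E$ is reflexive, $\{x_n\}$ is relatively compact.

Let $\Omega$ be its set of cluster points, let $y,y'\in\Omega$, and put $U=\{|x|<r/2\}$. For any nonempty $C$ with margin $r/2$ and any $b\in U$, consider

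$$g(s)=L\bigl(y+b+s(y'-y)\bigr),\qquad I=\{s:\ b+s(y'-y)\in U\}.$$

By (4.2), $L(y-x)=\ell(x)=L(y'-x)$ for $x\in U$. Hence $g(s)=g(s+1)$ on the open interval $I$. The right derivative of the convex function $g$ therefore takes the same value at $s$ and $s+1$. It is then constant on $[s,s+1]$, and its integral over that interval is zero. We conclude that $g$ is constant on $I\cup[0,1]$.

Taking $C=\{0\}$ and $b=0$, we see that the norm is constant on the segment $[y,y']$. If $E$ is strictly convex, then $y=y'$, and $\{x_n\}$ converges.

In the general case, fix $y\in\Omega$, take $C$ from Proposition 3, and let $N$ be the linear span of $\Omega-y$. We have just shown that if $b\in(C-y)\cap U$ and $y'\in\Omega$, then $C-y$ contains the whole chord of $U$ through $b$ in the direction $y'-y$. Every point of $N\cap U$ can be joined to $0$ by a polygonal path in $U$ whose sides have such directions. Hence $y+(N\cap U)\subset C$.

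If $N$ were infinite-dimensional, its closure would contain a weakly null sequence with $|w_k|=r/4$, and we would have $y+w_k\in C$. This is impossible, because $y$ is a point of continuity of $C$. Thus $\dim N<\infty$. $\square$

In particular, $\{x_n\}$ always converges strongly in the quotient space $E/N$. The theorem also applies to self-mappings of a nonexpansive retract of $E$ whose common fixed point set has an interior point in $E$. One only has to compose them with the retraction.

## 5. The continuous case

Let $A$ be $m$-accretive. Its resolvents $J_\lambda=(I+\lambda A)^{-1}$ are nonexpansive, are defined on all of $E$, and have fixed point set $A^{-1}0$. By the Crandall–Liggett theorem [4], $-A$ generates a contraction semigroup $S$ on $\operatorname{cl}D(A)$. For each $x\in\operatorname{cl}D(A)$ and $t>0$,

$$\max_{k\le m}\|J_{t/m}^kx-S(kt/m)x\|\to0\qquad\text{as }m\to\infty. \tag{5.1}$$

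To identify limits we use a standard inequality. Given $z\in E$, put $u=J_1z$ and $v=z-u\in Au$. Then

$$\|J_\lambda x-u\|+\lambda\bigl(\|v\|-2\|J_\lambda x-z\|\bigr)\le\|x-u\|\qquad(x\in E,\ \lambda>0). \tag{5.2}$$

Indeed, let $x'=J_\lambda x$. Accretivity provides $f\in E^*$ with $\|f\|\le1$, $f(x'-u)=\|x'-u\|$, and $f(x-x')\ge\lambda f(v)$. Hence $\|x-u\|\ge\|x'-u\|+\lambda f(v)$. Moreover, $f(v)\ge\|x'-u\|-\|x'-z\|\ge\|v\|-2\|x'-z\|$, and (5.2) follows.

**Theorem 2.** *Let $E$ satisfy the smoothness condition, and let $A$ be $m$-accretive with $\operatorname{int}(A^{-1}0)\ne\emptyset$. For each $x\in\operatorname{cl}D(A)$, the trajectory $\{S(t)x:t\ge0\}$ is relatively compact, and its $\omega$-limit set lies in a finite-dimensional affine subspace. The trajectory converges strongly to a zero of $A$ if either*

(a) *$E$ is strictly convex, or*

(b) *$S(t+h)x-S(t)x\rightharpoonup0$ as $t\to\infty$, for each $h>0$.*

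*Proof.* Let $t_n$ increase to infinity. By (5.1), the sequence $x_n=S(t_n)x$ satisfies (4.1) with $\|e_n\|\le2^{-n}$, where each $T_n$ is a power of a resolvent. Theorem 1 shows that every such sequence is relatively compact. Hence so is the trajectory.

The $\omega$-limit set is compact, so we can choose $\{t_n\}$ such that each of its points is a cluster point of $\{x_n\}$. Theorem 1 then gives the assertion about its dimension, as well as convergence in case (a). In case (b), any point $z$ of the $\omega$-limit set is fixed by $S$. Then $\|S(t)x-z\|$ is nonincreasing, and again the trajectory converges.

In both cases the limit $z$ is fixed by $S$. Apply (5.2) with $\lambda=1/m$ at the points $J_{1/m}^kz$, $0\le k<m$, and add. Letting $m\to\infty$ and using (5.1), we obtain $\|z-u\|+\|v\|\le\|z-u\|$. Thus $v=0$ and $0\in Az$. $\square$

## 6. The implicit and explicit schemes

For the implicit scheme

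$$x_{n+1}+\lambda_{n+1}Ax_{n+1}\ni x_n+e_{n+1},\qquad n\ge0, \tag{6.1}$$

with $\lambda_n>0$, strong convergence can be obtained without strict convexity.

**Theorem 3.** *Let $E$ satisfy the smoothness condition, and let $A$ be $m$-accretive with $\operatorname{int}(A^{-1}0)\neq\emptyset$. Let $\{x_n\}$ satisfy* (6.1) *with $\sum\|e_n\|<\infty$. If $\inf_n\lambda_n>0$, then $\{x_n\}$ converges strongly to a zero of $A$. If $E$ is strictly convex, it is enough that $\sum\lambda_n=\infty$.*

*Proof.* The error-free scheme restarted at $x_m$ stays within $\sum_{k>m}\|e_k\|$ of $\{x_n\}_{n\ge m}$, and $A^{-1}0$ is closed. As in [11], we may therefore take $e_n=0$. By Theorem 1, $\{x_n\}$ is relatively compact.

Suppose first that $E$ is strictly convex. Then $x_n$ converges to some $z$. If the vector $v$ in (5.2) were nonzero, $\|x_n-u\|$ would eventually decrease by at least $\lambda_n\|v\|/2$ at each step. Since $\sum\lambda_n=\infty$, this is impossible. Hence $0\in Az$.

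Now suppose that $\inf\lambda_n>0$, and put $y_n=(x_{n-1}-x_n)/\lambda_n\in Ax_n$. The sequence $\|y_n\|$ is nonincreasing. We show that its limit $a$ is zero by an argument of a known kind (cf. [6, 15]).

If $a>0$, then $\{\lambda_n\}$ is bounded. For $1\le m<n$, accretivity with the parameter $\lambda_m\lambda_n/(\lambda_m+\lambda_n)$ gives

$$(\lambda_m+\lambda_n)\|x_n-x_m\|\le\lambda_m\|x_{n-1}-x_m\|+\lambda_n\|x_n-x_{m-1}\|.$$

Thus $g(m,n)=a\sum_{m<i\le n}\lambda_i-\|x_n-x_m\|$ satisfies

$$\lambda_ng(m-1,n)+\lambda_mg(m,n-1)\le(\lambda_m+\lambda_n)g(m,n).$$

We have $g(n,n)=0$ and $g(n-1,n)\to0$. The triangle inequality gives $\liminf_ng(n-k,n)\ge0$ for each $k$. By induction on $k$, it follows that $g(n-k,n)\to0$ for each $k$. Hence $ak\inf\lambda_n\le\operatorname{diam}\{x_n\}$ for all $k$, a contradiction.

Therefore $y_n\to0$. Since $A$ is closed, any strong cluster point $z$ of $\{x_n\}$ is a zero of $A$. Finally, $\|x_n-z\|$ is nonincreasing, so $x_n\to z$. $\square$

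There is a corresponding result for the explicit scheme when $I-A$ is nonexpansive.

**Theorem 4.** *Let $E$ satisfy the smoothness condition. Let $A=I-T$, where $T:E\to E$ is nonexpansive and $\operatorname{int}(A^{-1}0)\ne\emptyset$. If $0<\lambda_n\le b<1$ and $\sum\lambda_n=\infty$, then the sequence $x_{n+1}=x_n-\lambda_nAx_n$ converges strongly to a zero of $A$.*

*Proof.* Theorem 1 applies to the mappings $I-\lambda_nA$, so $\{x_n\}$ is relatively compact. Ishikawa [6] proved that, under these conditions on $\lambda_n$, boundedness of $\{x_n\}$ implies $Ax_n\to0$ in any Banach space. Any cluster point is therefore a zero of $A$, and the distance to it is nonincreasing. $\square$

## 7. Counterexamples and remarks

The finite-dimensional subspace in Theorem 1 cannot be dispensed with, even for the iterates of one mapping. Let $X$ be $\ell^\infty_m$ or $c_0$, and let $V$ be a linear isometry of $X$ into itself. Let $P_s$ truncate each coordinate to $[-s,s]$. On $\mathbb R\oplus_\infty X$ define

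$$T(a,z)=(a,P_{-a}z)\quad(a\le0),\qquad T(a,z)=(a,VP_az)\quad(a\ge0).$$

This mapping is nonexpansive and fixes the set $\{\|z\|\le-a\}$. For $\|z\|\le1$ we have $T^n(1,z)=(1,V^nz)$. A cyclic permutation in $\ell^\infty_m$ produces a cluster set of affine dimension $m-1$. The shift in $c_0$ produces an orbit with no cluster point.

The obstruction in the last example persists in every space containing $c_0$.

**Proposition 4.** *If $E$ contains an isomorphic copy of $c_0$, then $E$ has an equivalent norm for which the compactness assertion of Theorem 1 is false.*

*Proof.* Let $u_0,u_1,\dots$ be equivalent to the unit vector basis of $c_0$, with uniformly bounded biorthogonal functionals $f_k\in E^*$. For finite sets $I\subset\{1,2,\dots\}$, put

$$M_Ix=x+\sum_{k\in I}\bigl(f_0(x)-f_k(x)\bigr)u_k .$$

These operators are uniformly bounded, and $M_IM_{I'}=M_{I\cup I'}$. They are therefore contractions for the equivalent norm $\sup_I\|M_Ix\|$. Define

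$$T_kx=x+\bigl(f_0(x)-f_k(x)-1\bigr)^+u_k,\qquad k\ge1.$$

The difference $T_kx-T_kx'$ is a convex combination of $x-x'$ and $M_{\{k\}}(x-x')$. Hence $T_k$ is nonexpansive for the new norm. All the $T_k$ fix a common neighborhood of $0$. However, $T_n\cdots T_1(2u_0)=2u_0+u_1+\dots+u_n$, and this sequence has no cluster point. $\square$

The theorems of Brezis and of Nevanlinna and Reich hold for semigroups on subsets of the space. For a general norm this is no longer so, even if the subset is convex.

**Proposition 5.** *There is a space isomorphic to $\ell^2$ containing a bounded closed convex set on which a contraction semigroup has both an open set of fixed points and a trajectory that is not relatively compact. In a four-dimensional normed space there is a semigroup on such a set with an open set of fixed points and a nonconstant periodic trajectory.*

*Proof.* Let $H$ be a Hilbert space, whose norm is denoted here by $|\cdot|$. Let $\Lambda$ be a skew-adjoint operator on $H$ of norm at most one. Give $\mathbb R\times\mathbb R\times H$ the norm

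$$\|(a,b,z)\|=\max\{9|a|,\ 4|b|+|z|\}.$$

Put $h=1-|b-a|$, and let $O$ be the open convex set $\{|z|<h\}$. On $O$ define continuous functions $m,\alpha,\chi$ by

$$(m,\alpha,\chi)=\begin{cases}\bigl((b+2)^+,\ \min\{1,|m|/h\},\ 0\bigr),&a\le-1,\\[2pt] \bigl(b-2a,\ 1,\ (1+a)/2\bigr),&|a|\le1,\\[2pt] \bigl(-(2-b)^+,\ \min\{1,|m|/h\},\ 1\bigr),&a\ge1.\end{cases}$$

Consider the locally Lipschitz system

$$a'=0,\qquad b'=-m,\qquad z'=-\alpha z+\chi\Lambda z .$$

In each of the three cases, $h$ can decrease along a solution only when $|m|\le h$. Hence $h'\ge-\alpha h$, while $|z|'=-\alpha|z|$. Solutions therefore exist for all positive times and remain in $O$.

Let $(\xi,\beta,\zeta)$ be the difference of two solutions, and put $W=4|\beta|+|\zeta|$. The number $\xi$ is constant. For almost every time, $W'$ is the average, over the segment joining the two solutions, of

$$R=-4(\operatorname{sgn}\beta)\,\dot m-\alpha|\zeta|+\langle\nu,\,-\dot\alpha z+\dot\chi\Lambda z\rangle .$$

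Here a dot denotes the derivative in the direction $(\xi,\beta,\zeta)$, and $\nu=\zeta/|\zeta|$ (or $\nu=0$ if $\zeta=0$). By continuity it suffices to estimate $R$ where the coefficients are smooth. There are three cases.

- If $|a|<1$, then $\dot m=\beta-2\xi$, $\alpha=1$, and $\dot\chi=\xi/2$. Hence $R\le9|\xi|-W$.
- If $|a|>1$ and $m$ vanishes near the point, then $R=0$.
- If $|a|>1$ and $m\ne0$, then $\dot m=\beta$ and $|\dot\alpha|h\le|\beta|+\alpha(|\xi|+|\beta|)$. Hence $R\le\alpha(|\xi|-W/2)$.

Thus $W'\le0$ almost everywhere on the set where $W\ge9|\xi|$, and the flow is nonexpansive. It extends by continuity to the bounded closed convex set $\{|z|\le h,\ |a|\le4\}$.

All points near $(-3,-3,0)$ are fixed. The trajectory of $(3,3,z)$, $|z|<1$, is $(3,3,e^{t\Lambda}z)$. For the first assertion, take $H$ to be complex $L^2(0,1)$ regarded as a real space, with $(\Lambda z)(s)=isz(s)$. Then $e^{t\Lambda}z$ has constant norm and tends weakly to zero. For the second assertion, take $H=\mathbb R^2$ and let $\Lambda$ be rotation through a right angle. $\square$

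Theorem 2 excludes the first kind of behavior for $m$-accretive operators in superreflexive spaces. We have not shown that it excludes the second when the norm is not strictly convex. What remains to be decided is whether such a semigroup can have a nontrivial $\omega$-limit set, which would necessarily be compact and finite-dimensional.

There is also a gap between Theorem 1 and Proposition 4. Condition (2.1) was used only in Proposition 2. We do not know whether Theorem 1 holds in all reflexive spaces, or indeed in all spaces that do not contain $c_0$.
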